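\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\begin{frontmatter}

\title{A Short Stability Proof for Neural Operator Adaptive Control of Linearized Traffic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Congested freeway traffic with an unknown relaxation time is described, after linearization, by a $2\times2$ hyperbolic system with one unknown coupling coefficient. Lyu, Wang, Zhang and Yu showed that, when a bound on this coefficient is known, an adaptive backstepping controller remains stabilizing if its gains come from a sufficiently accurate neural operator (NO). This paper gives a short, self-contained proof of their theorem. We freeze the parameter estimate while one input value crosses the road, and use the frozen kernels as test functions. The resulting identity reduces the theorem to Gronwall's inequality. No target system, inverse transformation or time derivative of a kernel is needed. As in the original theorem, the result concerns closed-loop solutions along which the NO has the stated accuracy. The argument also gives an explicit accuracy threshold and a global stability estimate that is linear, rather than exponential, in the initial energy.
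\end{abstract}

\end{frontmatter}

\section{Introduction}
Stop-and-go waves on a congested freeway can be modeled by the Aw-Rascle-Zhang (ARZ) equations \citep{aw,zhang02} and damped from the boundary by PDE backstepping \citep{yu19}. The feedback gains depend on the relaxation time of the drivers. When it is unknown, a passive identifier can estimate the corresponding coefficient online \citep{anfinsen}, at the cost of solving the kernel equations again for each new estimate.

\citet{lamarque} replaced this online computation by a neural operator (NO) for a scalar hyperbolic PDE. \citet{lv} treated $2\times2$ systems, and \citet[Theorem~4]{lyu} gave the stabilization theorem for the linearized ARZ model that we reprove here. \citet{krstic26} recently obtained a local result for nonlinear Volterra PDEs. All of these proofs apply a time-varying backstepping transformation and analyze the perturbed target system. For the ARZ model this requires bounds on the inverse kernels, square integrability of the time derivatives of the kernels, and a Lyapunov functional with three tuned constants. A second backstepping transformation \citep{vazquez} is then used for the pointwise statements.

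Our contribution is a proof that needs none of these ingredients. The only kernel estimate is a uniform bound, which we prove. One integration over a triangle shows that the inlet signal is the sum of the NO error and of terms controlled by the identifier. Since the inlet signal determines the plant state, Gronwall's inequality finishes the proof. We obtain an explicit accuracy threshold on the way, and a few more lines remove the exponential factor from the stability estimate.

Several ideas are borrowed. The energy estimate for the identifier is standard \citep{anfinsen,lyu}. The reading of backstepping as prediction over a characteristic triangle comes from \citet{strecker}, and the description of a hyperbolic state by a boundary signal is developed by \citet{karafyllis}. Frozen coefficients are familiar from gain scheduling; see \citet{zhang26} for a Lyapunov analysis with NO kernels. The overall plan, which bounds the output by estimation errors and the state by the output, follows the discrete-time argument of \citet{goodwin}.

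\section{Adaptive Control Design for the Linearized ARZ Model}
We recall the design of \citet{lyu}. In Riemann coordinates on $x\in[0,1]$, the linearized ARZ model is
\begin{align}
u_t&=-\lambda u_x, & u(0,t)&=rv(0,t), \label{eq:u}\\
v_t&=\mu v_x+c(x)u, & v(1,t)&=U(t). \label{eq:v}
\end{align}
The constants $\lambda,\mu>0$ and $r\in\mathbb R$ are known. The coefficient $c$, which contains the relaxation time, is unknown. We assume only that it is measurable and that $|c|\le\bar c$ for a known $\bar c$. The norms of $L^2(0,1)$ and $L^\infty(0,1)$ are written $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathcal L_p$ denotes $L^p$ in time.

Fix any gains $\rho,\gamma,\gamma_1>0$, and put
\begin{gather*}
\varpi=(u,v),\qquad \eta=(e,\epsilon)=(u-\hat u,v-\hat v),\\
m(t)=\rho\|\varpi(t)\|^2,\qquad \tilde c=c-\hat c .
\end{gather*}
The passive identifier and the update law are
\begin{align}
\hat u_t&=-\lambda\hat u_x+me, \qquad \hat u(0,t)=r\hat v(0,t), \label{eq:uhat}\\
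\hat v_t&=\mu\hat v_x+\hat cu+m\epsilon, \qquad \hat v(1,t)=U(t), \label{eq:vhat}\\
\hat c_t&=\operatorname{Proj}_{\bar c}\{\gamma_1\ee^{\gamma x}\epsilon u,\hat c\},\qquad |\hat c(\cdot,0)|\le\bar c. \label{eq:law}
\end{align}
Here $\operatorname{Proj}_{\bar c}\{z,\hat c\}$ equals $0$ if $|\hat c|\ge\bar c$ and $\hat cz\ge0$, and equals $z$ otherwise. It follows that
\begin{equation}\label{eq:proj}
|\hat c|\le\bar c,\quad |\hat c_t|\le\gamma_1\ee^{\gamma}|\epsilon u|,\quad
\tilde c\,\hat c_t\ge\gamma_1\ee^{\gamma x}\tilde c\,\epsilon u .
\end{equation}
Subtracting the identifier from the plant gives
\begin{align}
e_t&=-\lambda e_x-me, & e(0,t)&=r\epsilon(0,t), \label{eq:e}\\
\epsilon_t&=\mu\epsilon_x+\tilde cu-m\epsilon, & \epsilon(1,t)&=0. \label{eq:eps}
\end{align}
For each $t$, the exact kernels $\breve K^u(x,\xi,t)$ and $\breve K^v(x,\xi,t)$ are defined on $0\le\xi\le x\le1$ by
\begin{align}
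\mu\breve K^u_x-\lambda\breve K^u_\xi&=\hat c(\xi,t)\breve K^v,\qquad \breve K^v_x+\breve K^v_\xi=0, \label{eq:K}\\
(\lambda+\mu)\breve K^u(x,x,t)&=-\hat c(x,t), \label{eq:Kdiag}\\
\mu\breve K^v(x,0,t)&=\lambda r\breve K^u(x,0,t). \label{eq:K0}
\end{align}
The nominal control is
\begin{equation}\label{eq:Unom}
\breve U(t)=\int_0^1\big(\breve K^u(1,\xi,t)\hat u+\breve K^v(1,\xi,t)\hat v\big)\,d\xi .
\end{equation}

All transport equations, including \eqref{eq:K}, are understood in integrated form along their characteristics. A \emph{solution} has $u,v,\hat u,\hat v\in C([0,\infty);L^2(0,1))$, each absolutely continuous along almost every characteristic of its own equation, and $\hat c(x,\cdot)$ absolutely continuous for almost every $x$. Classical solutions are included. Like \citet{lyu}, we study the stability of solutions and not their existence. Pointwise relations are meant almost everywhere.

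\section{Backstepping Kernels and Their Neural Operator Approximation}
We use the constants
\[
h=\frac1\mu,\quad T=\frac1\lambda+\frac1\mu,\quad B=\frac{\bar c|r|}{\mu},\quad A=1+|r|+B .
\]

\begin{lem}\label{lem:K}\textit{(Existence and bound for the kernels)}
If $\hat c(\cdot,t)$ is measurable and $|\hat c(\cdot,t)|\le\bar c$, then \eqref{eq:K}--\eqref{eq:K0} have a unique bounded solution, and
\[
|\breve K^u|\le\frac{\bar c\,\ee^B}{\lambda+\mu},\qquad |\breve K^v|\le B\ee^B .
\]
\end{lem}

\begin{pf}
Write $a=\hat c(\cdot,t)$ and $\nu=\lambda/(\lambda+\mu)$. Integrated along characteristics, \eqref{eq:K} and \eqref{eq:Kdiag} say that $\breve K^v=k(x-\xi)$ for some function $k$, and that
\begin{align*}
(\lambda+\mu)\breve K^u={}&-a\big(\xi+\nu(x-\xi)\big)\\
&+\int_0^{x-\xi}a(\xi+\nu\zeta)\,k(x-\xi-\zeta)\,d\zeta .
\end{align*}
Condition \eqref{eq:K0} then becomes the Volterra equation $k=-b+b*k$, as in \citet{lamarque}, with $b(x)=\nu r\,a(\nu x)/\mu$. Since $|b|\le B$, the convolution powers satisfy $|b^{*n}(x)|\le B^nx^{n-1}/(n-1)!$. Hence $k=-\sum_{n\ge1}b^{*n}$ is the unique bounded solution, and $|k(x)|\le B\ee^{Bx}$. Both bounds follow.\hfill$\square$
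\end{pf}

The NO maps $\hat c(\cdot,t)$ to approximate kernels $\hat K^u,\hat K^v$, and the applied control is
\begin{equation}\label{eq:U}
U(t)=\int_0^1\big(\hat K^u(1,\xi,t)\hat u+\hat K^v(1,\xi,t)\hat v\big)\,d\xi .
\end{equation}
We say that the NO has \emph{accuracy} $\mathcal E$ along a solution if
\begin{equation}\label{eq:acc}
|\hat K^j(1,\xi,t)-\breve K^j(1,\xi,t)|\le\mathcal E,\qquad j\in\{u,v\},
\end{equation}
for $\xi\in[0,1]$ and all $t\ge0$. This is the accuracy hypothesis of \citet[Theorem~4]{lyu}, required here only at $x=1$. No other property of the network is used.

\section{Stabilization under NO-Approximated Gains}
Stability of the equilibrium $(u,v,\hat u,\hat v,\hat c)=(0,0,0,0,c)$ is measured by
\[
S(t)=\|u\|^2+\|v\|^2+\|\hat u\|^2+\|\hat v\|^2+\|\tilde c\|^2 .
\]

\begin{thm}\label{thm:main}{\em [Stabilization with approximate kernels.]}
Let $\mathcal E_0=1/(4A)$. Consider any solution of \eqref{eq:u}--\eqref{eq:law}, \eqref{eq:U} with initial states $u_0,v_0,\hat u_0,\hat v_0\in L^2(0,1)$, along which the NO has accuracy $\mathcal E<\mathcal E_0$. Then:
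\begin{enumerate}
\item[(i)] $\|u\|,\|v\|,\|\hat u\|,\|\hat v\|\in\mathcal L_2\cap\mathcal L_\infty$ on $(0,\infty)$.
\item[(ii)] $\|u\|_\infty,\|v\|_\infty,\|\hat u\|_\infty,\|\hat v\|_\infty$ tend to zero and belong to $\mathcal L_2\cap\mathcal L_\infty$ on $(T,\infty)$. If the initial states are bounded, they belong to $\mathcal L_2\cap\mathcal L_\infty$ on $(0,\infty)$.
\item[(iii)] With constants $\theta_1,\theta_2>0$ that depend only on $\lambda,\mu,r,\bar c,\rho,\gamma,\gamma_1$,
\[
S(t)\le\theta_2S(0)\,\ee^{\theta_1S(0)},\qquad t\ge0 .
\]
\end{enumerate}
\end{thm}

This is Theorem~4 of \citet{lyu}, with their constants $k_1,k_2$ absorbed into $\theta_1,\theta_2$. Boundedness of the initial states is not stated there, but the claim on $(0,\infty)$ in (ii) requires it: by continuity in $L^2$, a bound on the sup norms for small $t>0$ passes to $t=0$.

\begin{pf}
The letter $C$ denotes constants that depend only on the parameters listed in (iii). Put $y(t)=v(0,t)$ and
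\begin{gather*}
X=\|\varpi\|^2+\|\eta\|^2,\qquad Z=\|\varpi\|_\infty^2+\|\eta\|_\infty^2,\\
I(t)=S(0)+\int_0^tX(s)\,ds,\qquad \omega=\sqrt{1+m}\;|\eta| .
\end{gather*}
The aim is to bound $I$. Since $(\|\hat u\|+\|\hat v\|)^2\le4X$, inequality \eqref{eq:acc} and Lemma~\ref{lem:K} give
\begin{equation}\label{eq:Ubound}
(U-\breve U)^2\le4\mathcal E^2X,\qquad U^2\le CX .
\end{equation}

\par (a) Bounds on the energies
\par Let $\alpha=\mu/(1+\lambda r^2)$, $\kappa=\gamma\min\{\lambda,\mu\}$ and
\[
N[q_1,q_2]=\int_0^1\big(\alpha\ee^{-\gamma x}q_1^2+\ee^{\gamma x}q_2^2\big)\,dx .
\]
Integration by parts, with $\alpha\lambda r^2-\mu=-\alpha$, gives
\begin{align}
\tfrac{d}{dt}N[\varpi]\le{}&-\alpha y^2+\mu\ee^\gamma U^2+2\int_0^1\ee^{\gamma x}cuv\,dx, \label{eq:N1}\\
\tfrac{d}{dt}N[\eta]\le{}&-\alpha\epsilon(0,t)^2-(\kappa+2m)N[\eta]\nonumber\\
&+2\int_0^1\ee^{\gamma x}\tilde cu\epsilon\,dx . \label{eq:N2}
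\end{align}
Let $W=N[\eta]+\|\tilde c\|^2/\gamma_1$. By \eqref{eq:proj} and \eqref{eq:N2}, we have $\dot W\le-\alpha\epsilon(0,t)^2-(\kappa+2m)N[\eta]$. So $W$ is nonincreasing, and
\begin{equation}\label{eq:id}
\int_t^\infty\big(\epsilon(0,s)^2+\|\omega(s)\|^2\big)\,ds\le CW(t)\le CS(0).
\end{equation}
The sum $H=N[\varpi]+N[\eta]$ is equivalent to $X$, and \eqref{eq:Ubound}--\eqref{eq:N2} give $\dot H+\alpha y^2\le CX$. Direct integration and Gronwall's inequality yield, respectively,
\begin{gather}
X(t)\le CI(t), \label{eq:XI}\\
X(t)+\int_s^ty^2\le CX(s)\quad\text{for } 0\le s\le t\le s+2T. \label{eq:growth}
\end{gather}

\par (b) Bound on the sup norms
\par Write $t_*=\max\{t-2T,0\}$. We claim that
\begin{equation}\label{eq:sup}
Z(t)\le\begin{cases}CX(t_*), & t\ge T,\\ CZ(0), & t<T.\end{cases}
\end{equation}
We have $u(x,t)=p(t-x/\lambda)$, where $p(s)=ry(s)$ for $s\ge0$, $p(s)=u_0(-\lambda s)$ for $-1/\lambda\le s<0$, and $p=0$ earlier. By \eqref{eq:Ubound} and \eqref{eq:growth},
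\[
\sup_{[t_*,t]}|U|+\int_{t-2T}^t|p|\le C\sqrt{X(t_*)} .
\]
Take a point $(x,s)$ with $\max\{t-1/\lambda,0\}\le s\le t$, and consider the characteristic of $v$ that ends there. Along it, $v'=cu$ and $\epsilon'=\tilde cu-m\epsilon$ with $m\ge0$. The argument of $p$ moves at speed $1+\mu/\lambda$ and stays in $[s-T,s]\subset[t-2T,t]$. Hence $|v|+|\epsilon|$ grows by at most $3\bar c\int_{t-2T}^t|p|$ along this characteristic.

If $t\ge T$, then $s\ge h$, so the characteristic starts at $x=1$, where $|v|+|\epsilon|=|U|$. Therefore
\[
|v(x,s)|+|\epsilon(x,s)|\le C\sqrt{X(t_*)} .
\]
The choice $s=t$ bounds $v$ and $\epsilon$ at time $t$. The choice $x=0$ bounds the inflow values of $u$ and $e$. This bounds $u$ and $e$ at time $t$, because their moduli do not increase along their own characteristics. If $t<T$, characteristics may also start at time $0$, which adds at most $C\sqrt{Z(0)}$ to these bounds. In that case $X(t_*)=X(0)\le Z(0)$, and \eqref{eq:sup} follows.

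\par (c) Bound on the inlet signal
\par Fix $t\ge T$ and freeze the estimate at $a=\hat c(\cdot,t)$. In the variables $(\xi,s)$, the identifier reads
\[
\hat u_s+\lambda\hat u_\xi=f,\qquad \hat v_s-\mu\hat v_\xi=a\hat u+g,
\]
where
\[
f=me,\qquad g=m\epsilon+ae+(\hat c-a)u .
\]
The input $U(t)$ travels along the slanted side $\Lambda_t$ of the triangle
\[
\Delta_t=\{(\xi,s):\ t\le s\le t+h,\ \ 0\le\xi\le1-\mu(s-t)\}.
\]
With integrals over $\Lambda_t$ taken with respect to $s$, we get
\begin{equation}\label{eq:char}
\hat v(0,t+h)=U(t)+\int_{\Lambda_t}(a\hat u+g).
\end{equation}
On $\Delta_t$ define the test functions
\[
(\varphi,\psi)(\xi,s)=(\breve K^u,\breve K^v)\big(1-\mu(s-t),\xi,t\big).
\]
The last argument is fixed, so \eqref{eq:K} gives $\varphi_s+\lambda\varphi_\xi=-a\psi$ and $\psi_s-\mu\psi_\xi=0$. Consequently
\[
(\partial_s+\lambda\partial_\xi)(\varphi\hat u)+(\partial_s-\mu\partial_\xi)(\psi\hat v)=\varphi f+\psi g .
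\]
Integrate over $\Delta_t$. Each term on the left is integrated along its own characteristics, so no further smoothness is needed:
\begin{align*}
\iint_{\Delta_t}(\varphi f+\psi g)={}&(\lambda+\mu)\int_{\Lambda_t}\varphi\hat u\\
&+\int_t^{t+h}(\mu\psi\hat v-\lambda\varphi\hat u)(0,s)\,ds\\
&-\int_0^1(\varphi\hat u+\psi\hat v)(\xi,t)\,d\xi .
\end{align*}
The first term on the right is $-\int_{\Lambda_t}a\hat u$ by \eqref{eq:Kdiag}. The second vanishes by \eqref{eq:K0} and $\hat u(0,s)=r\hat v(0,s)$. The third is $-\breve U(t)$. Adding \eqref{eq:char}, we obtain the key identity
\begin{align}
y(t+h)={}&U(t)-\breve U(t)+\epsilon(0,t+h)\nonumber\\
&+\int_{\Lambda_t}g-\iint_{\Delta_t}(\varphi f+\psi g). \label{eq:key}
\end{align}

We now estimate the two integrals. For $s\in[t,t+h]$ we have $s_*\le t$, so $Z(s)\le CI(t)$ by \eqref{eq:sup} and \eqref{eq:XI}. Thus $m+u^2\le CI(t)$ on $\Delta_t$, and
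\[
|f|+|g|\le C\sqrt{1+I(t)}\,\big(\omega+D(\xi)\big),
\]
where $D(\xi)=\int_t^{t+h}|\hat c_s(\xi,s)|\,ds$. By \eqref{eq:proj},
\[
\int_0^1D\,d\xi\le C\int_t^{t+h}\|\epsilon\|\,\|u\|\,ds\le C\int_t^{t+h}\|\omega\|\,ds .
\]
The functions $\varphi,\psi$ are bounded by Lemma~\ref{lem:K}. Squaring \eqref{eq:key} and using \eqref{eq:Ubound} and the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:y}
y(t+h)^2\le8\mathcal E^2X(t)+C\ell(t)\big(1+I(t)\big),
\end{equation}
where
\[
\ell(t)=\epsilon(0,t+h)^2+\int_{\Lambda_t}\omega^2+\int_t^{t+h}\|\omega\|^2\,ds .
\]
By Fubini's theorem, each of the last two terms has integral over $t\ge T$ at most $h\int_T^\infty\|\omega\|^2ds$. So \eqref{eq:id} gives
\begin{equation}\label{eq:ell}
\int_T^\infty\ell(t)\,dt\le CW(T)\le CS(0).
\end{equation}

\par (d) Bound on $I$
\par For $s\ge2T$, the characteristics express the plant state through $y$:
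\begin{align*}
u(x,s)={}&r\,y(s-x/\lambda),\\
v(x,s)={}&y(s+x/\mu)\\
&-r\int_0^{x/\mu}c(x-\mu\sigma)\,y\Big(s+\sigma-\frac{x-\mu\sigma}{\lambda}\Big)\,d\sigma .
\end{align*}
All time shifts lie in $[-1/\lambda,h]$, and the total weight of their coefficients is at most $|r|+1+B=A$. Apply Minkowski's inequality in $L^2(2T,t)$ for each $x$, and note that $2T-1/\lambda=T+h$. For $t\ge2T$ this gives
\[
\int_{2T}^t\|\varpi\|^2\,ds\le A^2\int_T^ty(s+h)^2\,ds .
\]
The rest of $I(t)$ is at most $CS(0)$, since \eqref{eq:growth} bounds $\int_0^{2T}X$ and \eqref{eq:id} bounds $\int_0^\infty\|\eta\|^2$. By \eqref{eq:y} and \eqref{eq:ell}, for all $t\ge T$,
\[
I(t)\le CS(0)+8A^2\mathcal E^2I(t)+C\int_T^t\ell(s)I(s)\,ds .
\]
Since $8A^2\mathcal E^2<1/2$, the middle term is absorbed on the left. Gronwall's inequality and \eqref{eq:ell} give
\begin{equation}\label{eq:I}
\sup_{t\ge0}I(t)\le CS(0)\,\ee^{CW(T)} .
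\end{equation}

Thus $X$ is integrable, and it is bounded by \eqref{eq:XI}. This proves (i). Averaging \eqref{eq:growth} over $s$ gives $X(t)\le C\int_{t-2T}^tX\to0$, so (ii) follows from \eqref{eq:sup}. Finally, $S\le C(X+W)$, so
\begin{equation}\label{eq:S}
S(t)\le CS(0)\,\ee^{CW(T)},\qquad t\ge0 .
\end{equation}
Since $W(T)\le CS(0)$, this proves (iii).\hfill$\square$
\end{pf}

The exponent in \eqref{eq:S} involves $W$ only at time $T$, when the initial state errors have left the road. This improves (iii). Linear bounds of a similar kind are known in discrete-time adaptive control with a compact parameter set \citep{miller}.

\begin{cor}{\em [Linear stability estimate.]}
Under the hypotheses of Theorem~\ref{thm:main}, $S(t)\le\theta S(0)$ for all $t\ge0$, where $\theta$ depends only on $\lambda,\mu,r,\bar c,\rho,\gamma,\gamma_1$.
\end{cor}

\begin{pf}
Regard $m$ and $\tilde cu$ as given, and let $\eta^0$ solve the linear system \eqref{eq:e}--\eqref{eq:eps} with zero initial data. The difference $\eta-\eta^0$ solves the unforced system. Its second component therefore vanishes from time $h$ on, and its first from time $T$ on. The computation \eqref{eq:N2}, applied to $N_0=N[\eta^0]$, gives
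\[
\dot N_0\le-2\rho\|u\|^2N_0+4\bar c\,\ee^{\gamma/2}\|u\|\sqrt{N_0}\le\frac{2\bar c^2\ee^\gamma}{\rho}.
\]
Hence $W(T)\le2T\bar c^2\ee^\gamma/\rho+4\bar c^2/\gamma_1$ for all initial data. Insert this in \eqref{eq:S}.\hfill$\square$
\end{pf}

\section{Conclusion}
We have reproved the stabilization theorem for NO-based adaptive control of the linearized ARZ model without transforming the state. Each input value is compared only with the kernels of the instant at which it was computed, so the variation of the kernels in time never has to be estimated. If the gain error stays below $1/(4A)$, a threshold independent of the adaptation gains, the state converges to zero and the stability estimate is linear in $S(0)$. The proof uses the one-way in-domain coupling of the ARZ model; the fully coupled systems of \citet{lv} are not treated here.

\end{document}
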